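# A short convergence proof for the implicit augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Marchi's safeguarded implicit augmented Lagrangian method minimizes $f+g\circ c$, where $f$ and $c$ are smooth and $g$ is lower semicontinuous. Its main convergence theorem says that attentive accumulation points are asymptotically KKT-stationary. We derive this theorem from one inequality: the augmented Lagrangian never exceeds the cost. The proof needs no compactness argument and no result on the limiting behavior of proximal mappings. It also yields attentive convergence of the slack variables, a required step that the original argument leaves out. An example shows that this step can fail at a merely feasible accumulation point. A short convergence proof for the inner solver is included as well.

**Keywords.** Nonsmooth nonconvex optimization, augmented Lagrangian methods, asymptotic stationarity, attentive convergence.

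**AMS subject classifications.** 65K05, 65K10, 90C26.

## 1 Introduction

We are concerned with the composite problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \varphi(x):=f(x)+g(c(x)), \tag{P}
$$

in which the outer function $g$ may be nonconvex, discontinuous and extended-real-valued. The augmented Lagrangian (AL) method of De Marchi [3] introduces a slack variable $z$ for $c(x)$ and eliminates it again by exact minimization. The central guarantee for that method is [3, Theorem 3.6], and our aim is to prove it with as little machinery as possible. All references to [3] are to the arXiv preprint.

**Assumption 1.** In (P),

1. $f\colon\mathbb R^n\to\mathbb R$ and $c\colon\mathbb R^n\to\mathbb R^m$ are of class $C^1$;
2. $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (lsc) and prox-bounded.

These hypotheses are in force throughout. The further requirement $\inf\varphi\in\mathbb R$ made in [3] is not needed.

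**Outline.** Section 2 fixes the terminology. Section 3 states the method and proves the main result, Theorem 3.1. The remaining sections are complements on which that proof does not depend: Section 4 treats the inner solver, and Section 5 gives the example.

### 1.1 Related Work

The analysis of safeguarded AL methods rests on a classical alternative: either the penalty parameter or the constraint violation tends to zero [2]. The role of attentive convergence for discontinuous costs is discussed in [4, 8].

The proof in [3] obtains feasibility from a preceding proposition and then treats the two alternatives separately. For a vanishing penalty parameter it imports a lemma on proximal points with vanishing stepsizes from [7]. The proof ends once $c(x^k)-z^k\to0$ is known. It does not verify $g(z^k)\to g(c(x^*))$, which the definition of asymptotic stationarity also demands.

Later work makes the proximal step explicit. De Marchi and Mehlitz [5, Lemma 2.2] use a quadratic minorant of $g$ to show that the slack variables are bounded, and then pass to the limit. De Marchi and Orban [6, Theorem 4.1] treat convex $g$, with additional constraints and a weaker safeguard. They compare $z^k$ with $c(x^*)$, extract a bounded and then a convergent subsequence, and conclude by contradiction.

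### 1.2 Approach and Contributions

Testing a proximal point against a competitor, bounding $g$ below by a quadratic, and closing with lower semicontinuity are standard devices; see [9, Section 1.G] and the works above. The simplification comes from two choices.

- **The competitor is $c(x^k)$.** This makes the penalty term vanish. What remains is $g(c(x^k))$, exactly the quantity that the hypothesis controls. One inequality then gives convergence of both $z^k$ and $g(z^k)$.
- **The violation $V_k=\|c(x^k)-z^k\|$ is estimated through $V_k^2/(1+V_k^2)$.** This quotient absorbs the quadratic minorant. We never need a separate proof that the slack variables are bounded, nor a further subsequence, and one estimate covers both penalty regimes.

The only outside result used for Theorem 3.1 is the rule for adding a smooth function to a subdifferential. It serves just to spell out what the subproblem solver returns.

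## 2 Notation and Fundamentals

### 2.1 Preliminaries

Limits along an infinite set $K\subseteq\mathbb N$ are written $\to_K$. Let $h$ be proper and lsc. *Attentive convergence* $u^k\xrightarrow{h}u$ means that $h(u)$ is finite, $u^k\to u$ and $h(u^k)\to h(u)$. By $\partial h$ we denote the limiting subdifferential [9, Definition 8.3]. For $h_0$ of class $C^1$ one has $\partial(h_0+h)=\nabla h_0+\partial h$ [9, Exercise 8.8].

Prox-boundedness of $g$ means that $g+\|\cdot\|^2/(2\gamma)$ is bounded below for some $\gamma>0$. The supremum of such $\gamma$ is denoted $\gamma_g$. In particular, there is $a\ge0$ with

$$
g(z)\ge -a\,(1+\|z\|^2)\qquad\text{for all }z\in\mathbb R^m. \tag{1}
$$

### 2.2 Stationarity Concepts

A point $x$ is *feasible* if $g(c(x))<\infty$.

**Definition 2.1** ([3, Definition 2.3]). A feasible point $x^*$ is *asymptotically KKT-stationary* (AKKT) if there are sequences $x^k\to x^*$, $y^k$ and $z^k$ such that

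$$
\nabla f(x^k)+c'(x^k)^\top y^k\to0,\qquad y^k\in\partial g(z^k), \tag{2a}
$$

$$
c(x^k)-z^k\to0,\qquad z^k\xrightarrow{g}c(x^*). \tag{2b}
$$

The requirement $x^k\to x^*$ is left implicit in [3].

## 3 Augmented Lagrangian Method

### 3.1 Implicit Augmented Lagrangian

For $\mu>0$ and $\hat y\in\mathbb R^m$, put

$$
\mathcal L^{\rm S}_\mu(x,z,\hat y):=f(x)+g(z)+\langle\hat y,c(x)-z\rangle+\frac1{2\mu}\|c(x)-z\|^2 .
$$

The implicit AL function is $\mathcal L_\mu(x,\hat y):=\inf_z\mathcal L^{\rm S}_\mu(x,z,\hat y)$. Following [3], a pair $(x,z)$ is *$\varepsilon$-$\Upsilon$-stationary* for $\mathcal L_\mu(\cdot,\hat y)$ if $z$ attains this infimum and the subdifferential of $\mathcal L_\mu^{\rm S}(\cdot,\cdot,\hat y)$ at $(x,z)$ contains some $(v,0)$ with $\|v\|\le\varepsilon$.

Set $y:=\hat y+(c(x)-z)/\mu$. By the sum rule, that subdifferential is $\{\nabla f(x)+c'(x)^\top y\}\times(\partial g(z)-y)$. Such a pair therefore satisfies

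$$
\|\nabla f(x)+c'(x)^\top y\|\le\varepsilon,\qquad y\in\partial g(z). \tag{3}
$$

### 3.2 Algorithm

We state the method of [3] with termination tolerance zero.

**Algorithm 3.1.** Fix $\mu_0>0$, $\theta,\kappa\in(0,1)$ and a nonempty bounded set $Y\subset\mathbb R^m$. For $k=0,1,\dots$:

1. Choose $\hat y^k\in Y$ and $\varepsilon_k\ge0$.
2. Find an $\varepsilon_k$-$\Upsilon$-stationary pair $(x^k,z^k)$ for $\mathcal L_{\mu_k}(\cdot,\hat y^k)$.
3. Put $y^k:=\hat y^k+(c(x^k)-z^k)/\mu_k$ and $V_k:=\|c(x^k)-z^k\|$. Stop if $\varepsilon_k=V_k=0$.
4. If $k=0$ or $V_k\le\theta V_{k-1}$, put $\mu_{k+1}:=\mu_k$. Otherwise put $\mu_{k+1}:=\kappa\mu_k$.

As in [3], Step 2 is assumed to be executable. If the method stops, (3) shows that $x^k$ is an exact KKT point, so we consider infinite runs. The test in Step 4 either fails infinitely often, and then $\mu_k\to0$, or holds eventually, and then $V_k\to0$. Thus

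$$
\min\{\mu_k,V_k\}\to0. \tag{4}
$$

### 3.3 Convergence Analysis

The next statement is [3, Theorem 3.6].

**Theorem 3.1.** *Let $\{(x^k,y^k,z^k)\}$ be generated by Algorithm 3.1 with $\varepsilon_k\to0$, and let $x^k\xrightarrow{\varphi}_Kx^*$. Then $x^*$ is AKKT-stationary for (P), and the iterates indexed by $K$ satisfy (2a) and (2b).*

*Proof.* Condition (2a) is given by (3), so we prove (2b). Since $f$ is continuous, the hypothesis says that $g(c(x^k))\to_K g(c(x^*))\in\mathbb R$. In particular, $x^*$ is feasible. For large $k\in K$, let $B$ be a common bound on $\|\hat y^k\|$, $\|c(x^k)\|$ and $g(c(x^k))$.

The minimizer $z^k$ does at least as well as the competitor $c(x^k)$, that is, $\mathcal L^{\rm S}_{\mu_k}(x^k,z^k,\hat y^k)\le\varphi(x^k)$. By the Cauchy–Schwarz inequality,

$$
g(z^k)+\frac{V_k^2}{2\mu_k}\le g(c(x^k))+BV_k. \tag{5}
$$

Inserting (1) and $\|z^k\|\le B+V_k$ gives

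$$
\frac{V_k^2}{2\mu_k}\le B+BV_k+a+a(B+V_k)^2\le C\,(1+V_k^2),
$$

where $C$ depends only on $a$ and $B$. Together with $V_k\le1+V_k^2$ and (4), this yields

$$
\frac{V_k^2}{1+V_k^2}\le\min\{2C\mu_k,\,V_k\}\to_K0 .
$$

Hence $V_k\to_K0$, and so $z^k\to_Kc(x^*)$. Finally, lower semicontinuity and (5) give

$$
g(c(x^*))\le\liminf_{k\in K}g(z^k)\le\limsup_{k\in K}g(z^k)\le g(c(x^*)). \qquad\blacksquare
$$

**Remark 3.2.** Returning to (5), we get $V_k^2/\mu_k\to_K0$. The iterates therefore also satisfy the complementarity condition $\langle y^k,c(x^k)-z^k\rangle\to_K0$, even if $\{y^k\}$ is unbounded.

The discussion in [3] also covers feasible accumulation points when $g$ is continuous relative to its domain. Theorem 3.1 does not apply directly there, because $c(x^k)$ may lie outside $\operatorname{dom}g$. The same computation settles this case if $c(x^*)$ is the competitor, as in [6].

**Proposition 3.3.** *Let the iterates be generated by Algorithm 3.1 with $\varepsilon_k\to0$, and let $x^k\to_Kx^*$ with $x^*$ feasible. Then $V_k\to_K0$. Moreover, $x^*$ is AKKT-stationary if $g$ is continuous relative to $\operatorname{dom}g$ or if $\inf_k\mu_k>0$.*

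*Proof.* Put $\delta_k:=\|c(x^k)-c(x^*)\|\to_K0$, and let $B$ bound $\|\hat y^k\|$ and $\|c(x^k)\|$ on $K$. Comparison of $z^k$ with $c(x^*)$ gives

$$
g(z^k)+\frac{V_k^2}{2\mu_k}\le g(c(x^*))+B(V_k+\delta_k)+\frac{\delta_k^2}{2\mu_k}. \tag{6}
$$

Inserting (1) as before, we find a constant $C$ with

$$
\frac{V_k^2}{1+V_k^2}\le\min\{2C\mu_k,V_k\}+\delta_k^2\to_K0 .
$$

Thus $V_k\to_K0$ and $\operatorname{dom}g\ni z^k\to_Kc(x^*)$. The limit $g(z^k)\to_Kg(c(x^*))$ is immediate under relative continuity. If $\inf_k\mu_k>0$, it follows from (6) and lower semicontinuity. Condition (2a) is again (3). $\blacksquare$

## 4 Inner Problem and Solver

The other theorem of [3] concerns a descent method for Step 2. Here we keep the mechanism of [3], which is the classical Armijo argument [1, Section 1.2] applied with a frozen slack variable. Arguing at the limit point removes the three cases of the original proof and its assumption that the subproblem is bounded below.

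Fix $\mu\in(0,\gamma_g)$ and $\hat y$, and define

$$
F(x,z):=f(x)+\frac1{2\mu}\|c(x)+\mu\hat y-z\|^2,\qquad p(x):=\min_z\{F(x,z)+g(z)\}.
$$

Let $\mathbf O(x)$ be the set of minimizers. Up to a constant, $p$ equals $\mathcal L_\mu(\cdot,\hat y)$. By [9, Theorem 1.25] and continuity of $f$ and $c$:

- $p$ is finite and continuous, and $\mathbf O(x)$ is nonempty;
- if $x^j\to x$ and $z^j\in\mathbf O(x^j)$, then $\{z^j\}$ is bounded and its cluster points lie in $\mathbf O(x)$.

### 4.1 Descent Methods with an Oracle

**Algorithm 4.1** ([3], with tolerance zero). Fix $x^0$, $\alpha,\beta,\tau\in(0,1)$ and $\omega,\nu\in(0,1]$, and put $\Phi_0:=p(x^0)$. For $j=0,1,\dots$:

1. Choose $z^j\in\mathbf O(x^j)$ and put $v^j:=\nabla_xF(x^j,z^j)$. Stop if $v^j=0$.
2. Choose $d^j$ with $\langle v^j,d^j\rangle\le-\tau\|v^j\|\|d^j\|$ and $\|d^j\|\ge\omega\|v^j\|$.
3. Let $\gamma_j$ be the largest $\gamma\in\{1,\beta,\beta^2,\dots\}$ with $p(x^j+\gamma d^j)\le\Phi_j+\alpha\gamma\langle v^j,d^j\rangle$.
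4. Choose $x^{j+1}$ with $p(x^{j+1})\le p(x^j+\gamma_jd^j)$, and put $\Phi_{j+1}:=(1-\nu)\Phi_j+\nu p(x^{j+1})$.

### 4.2 Convergence Analysis

Suppose that $p(x^j)\le\Phi_j$, as is true for $j=0$. Using $z^j$ as a competitor at $x^j+s$ gives

$$
p(x^j+s)-\Phi_j\le F(x^j+s,z^j)-F(x^j,z^j)\qquad\text{for all }s. \tag{7}
$$

For $s=\gamma d^j$ the right side is $\gamma\langle v^j,d^j\rangle+o(\gamma)$, so $\gamma_j$ exists. Steps 2–4 then give

$$
p(x^{j+1})\le\Phi_{j+1}\le\Phi_j-\nu\alpha\tau\|v^j\|\,\|\gamma_jd^j\|. \tag{8}
$$

By induction, the method is well defined, and (7) and (8) hold at every iteration. If it stops, the last pair is $\Upsilon$-stationary.

**Theorem 4.1** ([3, Theorem 4.4]). *Every accumulation point $x^*$ of an infinite run of Algorithm 4.1 admits $z^*\in\mathbf O(x^*)$ with $\nabla_xF(x^*,z^*)=0$.*

*Proof.* Choose $J$ with $(x^j,z^j)\to_J(x^*,z^*)$ and $z^*\in\mathbf O(x^*)$. Then $v^j\to_Jv^*:=\nabla_xF(x^*,z^*)$. Suppose that $v^*\ne0$.

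The sequence $\{\Phi_j\}$ decreases and satisfies $\Phi_j\ge p(x^j)\to_Jp(x^*)$, so it converges. By (8), $s^j:=\gamma_jd^j/\beta\to_J0$. Since $\|d^j\|\ge\omega\|v^j\|$, also $\gamma_j\to_J0$. Thus the stepsize $\gamma_j/\beta$ was rejected for all large $j\in J$. By (7) and the mean value theorem, there is $\zeta_j\in[0,1]$ with

$$
\alpha\langle v^j,s^j\rangle<p(x^j+s^j)-\Phi_j\le\langle\nabla_xF(x^j+\zeta_js^j,z^j),s^j\rangle .
$$

Subtract $\langle v^j,s^j\rangle$, apply Step 2 and divide by $\|s^j\|$ to obtain

$$
(1-\alpha)\tau\|v^j\|<\|\nabla_xF(x^j+\zeta_js^j,z^j)-v^j\|\to_J0 .
$$

This contradicts $v^*\neq0$. $\blacksquare$

## 5 Example

Feasibility of $x^*$ cannot replace attentive convergence in Theorem 3.1. The following instance is modeled on [4, Example 3.4], which makes this point for the method with explicit slack variables. Take $n=m=1$, $f=0$, $c(x)=x$ and

$$
g(z):=\begin{cases}\max\{z,-1\}&\text{if }z\le0,\\ 1&\text{if }z>0.\end{cases}
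$$

This function is lsc and bounded. Run Algorithm 3.1 with $Y=\{1\}$, $\mu_0=1$, $\theta<\kappa$ and $\varepsilon_k=0$, and set

$$
z^k:=2\sqrt{\mu_k},\qquad x^k:=z^k-\mu_k .
$$

Up to a constant, $\mathcal L^{\rm S}_{\mu_k}(x^k,z,1)$ equals $g(z)+(z-z^k)^2/(2\mu_k)$. For $z>0$ this is at least $1$, with equality at $z^k$. For $z\le0$ it is at least $2+|z|(2/\sqrt{\mu_k}-1)\ge2$, because $g(z)\ge z$ and $\mu_k\le1$. So $z^k$ is the minimizer. Since $y^k=0\in\partial g(z^k)$, the pair $(x^k,z^k)$ is admissible in Step 2.

We have $V_k=\mu_k$, so $V_k/V_{k-1}\ge\kappa>\theta$ for $k\ge1$. Hence $\mu_k\to0$, and both $x^k$ and $z^k$ converge to the feasible point $0$. All of (2a) and (2b) holds except that $g(z^k)=1\ne g(0)$.

No other sequences can certify AKKT-stationarity of $0$. A sequence converging $g$-attentively to $0$ eventually lies in $(-1,0]$, where $\partial g\subseteq[1,\infty)$, whereas (2a) requires the multipliers to tend to $0$.

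## 6 Concluding Remarks

The main theorem of [3] follows from the bound $\mathcal L_\mu(x,\hat y)\le\varphi(x)$, combined with the two defining properties of $g$. Prox-boundedness turns this bound into convergence of the slack variables, and lower semicontinuity turns it into convergence of their values. The penalty update enters only through (4), so the proof applies verbatim to any other update rule with that property.
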